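# Limits of Conic Formulas for the Smallest Penalty Parameter at Local Sharp Minima

Claude

*Autonomous unpublished manuscript*

**Abstract:** Meng and Yang expressed the smallest parameter that gives the $\ell_1$ penalty function a local sharp minimum as the value of a linear program. We study how far such a formula extends to the $\ell_{1/2}$ penalty function. A second-order cone formula exists if the constraints are convex, or if at most one of them is nonlinear. However, a single negative eigenvalue can rule out all the usual conic formulas. For each $n=8N+3$ with $N\ge2$, we construct $n$ quadratic inequalities in $n$ variables, all convex except for $t\le r^2$, for which the smallest parameter is finite for every smooth objective. This parameter is not the value of any conic program that depends affinely on the objective gradient and uses only semidefinite cones, of any size, and o-minimally definable cones of dimension less than $n-2$. In particular, semidefinite, exponential and power cones together do not suffice. The bound is optimal up to an additive constant, since one cone of dimension $n+1$ always suffices.

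**Keywords:** local sharp minimum · exact penalization · smallest penalty parameter · regular subdifferential · spectrahedral shadow

**AMS Classification** 49J53 · 90C22 · 90C30 · 14P10

## 1 Introduction

A function has a local sharp minimum at a point if it grows at least linearly away from that point [10]. Meng and Yang [9] studied when a penalty function inherits this property from the problem

$$
\text{(NLP)}\qquad \min f(x)\quad\text{s.t.}\quad x\in C:=\{x\in\mathbb R^n\mid g_i(x)\le0\ (i\in I),\ h_j(x)=0\ (j\in J)\}.
$$

Here $I$ and $J$ are finite and all functions are twice continuously differentiable. Let $\bar x\in C$, let $I(\bar x)$ be the active index set, and put

$$
S(x):=\sum_{i\in I}\max\{g_i(x),0\}+\sum_{j\in J}|h_j(x)|.
$$

The smallest penalty parameter $\mathrm{SPP}(f,S^p,\bar x)$ is the infimum of all $\mu>0$ for which $f+\mu S^p$ has a local sharp minimum at $\bar x$. When finite, it is zero for $\frac12<p<1$, and for $p=1$ it is given by the linear program

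$$
\mathrm{SPP}(f,S,\bar x)=\min\{\|\lambda\|_\infty\mid\lambda\in\mathrm{KKT}(\bar x)\} \tag{1}
$$

over the KKT multipliers [9, Theorem 3.1]. At a local sharp minimum of (NLP) satisfying the generalized Guignard constraint qualification (g-GCQ), it is also zero for $p<\frac12$ [9, Theorem 3.4].

For $p=\frac12$, the results of [9] lead to a nonconvex problem instead. Let $L_C(\bar x)$ be the linearized tangent cone and $\mathrm{KKT}_0(\bar x)$ the cone of KKT multipliers for the zero objective. Put

$$
H_\rho:=\sum_{i\in I}\rho_i\nabla^2g_i(\bar x)+\sum_{j\in J}\rho_j\nabla^2h_j(\bar x).
$$

By [9, (23)], the set on which the subderivative $dS^{1/2}(\bar x)$ is at most one is

$$
W:=\{w\in L_C(\bar x)\mid \tfrac12\langle w,H_\rho w\rangle\le1\ \ \forall\rho\in\mathrm{KKT}_0(\bar x)\text{ with }\|\rho\|_\infty\le1\}. \tag{2}
$$

Hence the regular subdifferential $\widehat\partial S^{1/2}(\bar x)$ is the polar set $W^\circ$. Whenever the parameter is finite, [9, Theorem 2.2] gives

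$$
\mathrm{SPP}(f,S^{1/2},\bar x)=\gamma_{W^\circ}(-\nabla f(\bar x))=\sigma_W(-\nabla f(\bar x)), \tag{3}
$$

where $\gamma$ denotes the gauge and $\sigma$ the support function. We ask whether (3) can be written in the manner of (1) if more general cones are allowed.

**Definition 1.1** *A closed convex set $D$ is $d$-representable if*

$$
D=\operatorname{cl}\{v\mid\exists y:\ A_0(v,y)\succeq0,\ \ A_b(v,y)\in K_b\ \ (b=1,\dots,M)\}, \tag{4}
$$

*where the maps $A_b$ are affine and $K_1,\dots,K_M$ are closed convex cones of dimension at most $d$, definable in a common o-minimal expansion of the real field.*

There is no bound on $M$, on the dimension of $y$, or on the size of $A_0$. The case $d=0$ is semidefinite representability. The case $d=3$ also allows the exponential cone and all three-dimensional power cones, by Wilkie's theorem [14]. Since $W^\circ$ is semialgebraic, homogenization shows that it is always $(n+1)$-representable.

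Suppose that the parameter is finite for every $f$. If it, or its square, equals the infimum of $\tau$ subject to constraints as in (4) that are affine in $(\nabla f(\bar x),\tau,y)$, then adding $\tau\le1$ shows that $W^\circ$ is $d$-representable. The same conclusion holds if $W$ in (3) can be replaced by a $d$-representable set; see Lemma 2.1 (a). We therefore state our lower bound for $W^\circ$.

Theorem 3.1 gives second-order cone formulas for convex constraints and for a single nonlinear constraint. The latter case rests on a theorem of Santana and Dey [11]. Our main result, Theorem 3.2, gives problems with $n=8N+3$ variables in which the constraint Hessians have one negative eigenvalue in total, the g-GCQ holds, and $\widehat\partial S^{1/2}(\bar x)$ is not $(n-3)$-representable.

Estimates of penalty parameters through Hölder subderivatives appear in [8], but the work closest to ours concerns convex sets. Scheiderer [13] found the first convex semialgebraic sets without semidefinite representations, by rescaling sums of squares at a generic point; see also Fawzi [6]. Bodirsky, Kummer and Thom [3] used diagonal rescalings and fractional powers to show that the $5\times5$ copositive cone is another such set. These results already suggest that semidefinite formulas fail for unrestricted nonconvex constraints. Averkov [1] and Saunderson [12] proved lower bounds for products of small cones, in models that do not allow a semidefinite block of arbitrary size.

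We use the rescaling ideas of both [13] and [3]. Combining them produces an obstruction that needs only one nonconvex direction, and that persists when cones of nearly full dimension are added to the semidefinite cone.

Section 2 develops this obstruction, Section 3 applies it to the $\ell_{1/2}$ penalty function, and Section 4 contains the conclusions.

We end the introduction with some notation and background. We write $\operatorname{con}$, $\operatorname{ri}$ and $\operatorname{aff}$ for the convex hull, relative interior and affine hull, and $A^\circ:=\{v\mid\sigma_A(v)\le1\}$. We use the following facts about o-minimal structures [5].

- Semialgebraic sets are definable, and a definable family of nonempty sets has a definable selection.
- A bounded definable function of one variable has one-sided limits, which depend definably on any parameters.
- The discontinuities of a definable map form a set of smaller dimension than its domain.
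- The frontier $(\operatorname{cl}A)\setminus A$ of a nonempty definable set has smaller dimension than $A$.

## 2 An Obstruction to Conic Representations

We begin with a consequence of conic duality. It is a version of the factorization theorem of Gouveia, Parrilo and Thomas [7], with the semidefinite part written as a sum of squares as in [13, 6].

**Lemma 2.1** *Let $D\neq\emptyset$ be given by (4).*

(a) *The cone of affine functions that are nonnegative on $D$ has a representation (4), with the same $d$ and without the closure. If $D$ is described by linear and second-order cone constraints, so is this cone. In particular, $D^\circ$ is $d$-representable.*

(b) *Let $(\phi_x)_{x\in X}$ be a semialgebraic family of affine functions nonnegative on $D$. There are an integer $m$ and finite-dimensional spaces $\mathcal H_0,\dots,\mathcal H_M$ of definable functions on $X$, with $\dim\mathcal H_b\le d$ for $b\ge1$, such that each $v\in\operatorname{ri}D$ admits a decomposition*

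$$
\phi_x(v)=\sum_{l=1}^m\eta_l(x)^2+\sum_{b=1}^M\zeta_b(x)\quad\forall x\in X,\qquad \eta_l\in\mathcal H_0,\quad 0\le\zeta_b\in\mathcal H_b. \tag{5}
$$

**Proof.** Let $K_0$ be the semidefinite cone and let $\mathcal M$ be the set of feasible pairs $(v,y)$ in (4). Replace each $K_b$ by its smallest face containing $A_b(\mathcal M)$. This face is the intersection of $K_b$ with a subspace, so it is definable. For $b=0$ it is again a semidefinite cone.

Now $A_b(\operatorname{ri}\mathcal M)\subset\operatorname{ri}K_b$ for all $b$. By conic duality [2], an affine function $\phi$ is nonnegative on $D$ if and only if

$$
\phi(v)=\beta+\sum_{b=0}^M\langle B_b,A_b(v,y)\rangle\qquad\forall(v,y)\in\operatorname{aff}\mathcal M, \tag{6}
$$

for some $\beta\ge0$ and some $B_b$ in the dual cone of $K_b$, taken within $\operatorname{span}K_b$. Condition (6) is a finite linear system in $(\phi,\beta,B)$. Since the proper faces of a second-order cone are polyhedral, (a) follows.

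For (b), choose $\beta(x)$ and $B_b(x)$ definably so that (6) holds for $\phi_x$. Let $\mathcal H_0$ be spanned by $\sqrt\beta$ and the entries of $B_0^{1/2}$. For $b\ge1$, let $\mathcal H_b$ be spanned by the coordinates of $B_b$. Each $v\in\operatorname{ri}D$ has a $y$ with $(v,y)\in\mathcal M$. Then (5) follows from (6) and the identity $\langle B_0,A_0\rangle=\|A_0^{1/2}B_0^{1/2}\|_F^2$. $\square$

Fix $N\ge2$. On the countable set $G:=\mathbb Q\times\mathbb Z^N$, with points $(r,k)$, define

$$
s_i(r):=(r-2i)(r-2i-1),\qquad a_i:=2^{k_i}s_i(r),\qquad \Phi:=1+\sum_{i=1}^N(2a_i+a_i^2). \tag{7}
$$

At any point at most one $a_i$ is negative, and hence $\Phi\ge0$. We call a space of real functions on $G$ *invariant* if it is closed under all substitutions

$$
(r,k)\mapsto(cr+c',\,k+k'),\qquad c,c'\in\mathbb Q,\quad c>0,\quad k'\in\mathbb Z^N. \tag{8}
$$

From now on $X:=U\times(0,\bar z)^N$, where $U$ is a bounded open interval and $\bar z>0$. For $\lambda\in\mathbb R$, $\delta>0$ and $\varepsilon\in(0,\infty)^N$, put

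$$
\varphi_{\lambda,\delta,\varepsilon}(r,k):=(\lambda+\delta r,\ \varepsilon_12^{k_1},\dots,\varepsilon_N2^{k_N}).
$$

A *rescaling sequence* is a sequence $\varphi_\nu=\varphi_{\lambda,\delta_\nu,\varepsilon^\nu}$ with $\lambda\in U$ fixed, $\delta_\nu\downarrow0$ and $\varepsilon_i^\nu\le\delta_\nu^3$. Each point of $G$ is mapped into $X$ for all large $\nu$. Functions on $X$ are extended by zero.

**Lemma 2.2** *Let $\mathcal H_0,\dots,\mathcal H_M$ be finite-dimensional spaces of definable functions on $X$. There are a rescaling sequence $(\varphi_\nu)$ and invariant spaces $\mathcal L_b$ with $\dim\mathcal L_b\le\dim\mathcal H_b$ such that, for any $\eta_\nu\in\mathcal H_b$, every pointwise limit of a subsequence of $(\eta_\nu\circ\varphi_\nu)$ lies in $\mathcal L_b$.*

**Proof.** Fix $b$ and a finite set $T\subset G$. Let $\Pi_T(\lambda,\delta,\varepsilon)$ be the orthogonal projector of $\mathbb R^T$ onto

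$$
\{(\eta\circ\varphi_{\lambda,\delta,\varepsilon})|_T\mid\eta\in\mathcal H_b\}.
$$

This matrix function is bounded and definable. Thus the iterated limit

$$
\Pi_T(\lambda,\delta):=\lim_{\varepsilon_N\downarrow0}\cdots\lim_{\varepsilon_1\downarrow0}\Pi_T(\lambda,\delta,\varepsilon)
$$

exists and is definable.

We claim that, for all but finitely many $\lambda\in U$, the joint limit

$$
\Pi_T:=\lim_{\lambda'\to\lambda,\ \delta\downarrow0}\Pi_T(\lambda',\delta) \tag{9}
$$

exists. The discontinuities of $\Pi_T(\cdot,\cdot)$ form a set of dimension at most one, whose frontier is finite. Apart from finitely many $\lambda$, the map is therefore continuous on an open half-disc centered at $(\lambda,0)$, and its cluster set at this point is connected. The frontier of its graph has dimension at most one, so the cluster set is also finite for all but finitely many $\lambda$. This proves the claim.

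There are countably many pairs $(b,T)$, so we can fix $\lambda\in U$ for which all the limits (9) exist. Define

$$
\mathcal L_b:=\{\eta:G\to\mathbb R\mid \eta|_T\in\operatorname{range}\Pi_T\text{ for every finite }T\}.
$$

Each $\Pi_T$ has rank at most $\dim\mathcal H_b$, and finitely many independent functions remain independent on some finite set. Hence $\dim\mathcal L_b\le\dim\mathcal H_b$.

If $\omega$ is the substitution (8), then

$$
\varphi_{\lambda,\delta,\varepsilon}\circ\omega=\varphi_{\lambda+c'\delta,\ c\delta,\ (2^{k_i'}\varepsilon_i)_i}.
$$

By (9), $\Pi_{\omega T}=\Pi_T$ when $\omega T$ is identified with $T$. Thus $\mathcal L_b$ is invariant.

Finally, enumerate the pairs $(b,T)$ and let $\delta_\nu=1/\nu$. Choose $\varepsilon_N^\nu,\dots,\varepsilon_1^\nu\le\delta_\nu^3$ successively so that

$$
\|\Pi_T(\lambda,\delta_\nu,\varepsilon^\nu)-\Pi_T(\lambda,\delta_\nu)\|\le1/\nu
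$$

for the first $\nu$ pairs. Then $\Pi_T(\lambda,\delta_\nu,\varepsilon^\nu)\to\Pi_T$ for every pair. These projectors fix $(\eta_\nu\circ\varphi_\nu)|_T$, so every pointwise limit lies in $\mathcal L_b$. $\square$

A *trigonometric polynomial* will mean a real function on $\mathbb Z^N$ that is a finite linear combination of functions $\chi^k:=\prod_i\chi_i^{k_i}$, where $\chi_i\in\mathbb C$ and $|\chi_i|=1$. For finitely many such $\chi$, there is a sequence of integers $j\to\infty$ along which all $\chi_i^{\,j}\to1$. Shifting selected coordinates of $k$ by $-j$ or by $j$ gives two facts.

**(R1)** An equation or nonstrict inequality on $G$ between polynomials in $a_1,\dots,a_N$, whose coefficients are trigonometric polynomials, remains valid when any of the $a_i$ are replaced by zero.

**(R2)** A trigonometric polynomial that vanishes whenever $k_i\ge3$, for some fixed $i$, vanishes identically.

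**Lemma 2.3** *Let $\mathcal L$ be a finite-dimensional invariant space and let $\eta\in\mathcal L$.*

(a) *If $|\eta|\le c\,(1+\sum_i|a_i|)^\kappa$ for constants $c,\kappa\geq 0$, then $\eta=\sum_\theta\alpha_\theta(k)\prod_i a_i^{\theta_i}$. Here $\theta\in\mathbb Z_+^N$, $\sum_i\theta_i\le\kappa$, and the $\alpha_\theta$ are trigonometric polynomials.*

(b) *If $\eta^2\le\Phi$, then $\eta=\alpha(k)(1+\sum_i a_i)$ for a trigonometric polynomial $\alpha$.*

(c) *If $0\le\eta\le\Phi$ and $\eta\ne0$, then $\dim\mathcal L\ge8N+1$.*

**Proof.** (a) Let $E$ be the operator on $\mathcal L$ given by a rational translation of $r$. By invariance under dilations, $E$ is conjugate to $E^j$ for every integer $j\ge1$. Its eigenvalues are therefore roots of unity. Taking $j$ to be a common multiple of their orders shows that they all equal one. Thus $(E-\mathrm{id})^{\dim\mathcal L}=0$ for every rational translation, and all functions in $\mathcal L$ are polynomials in $r$ of bounded degree.

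Decompose the complexification of $\mathcal L$ into joint generalized eigenspaces of the $N$ shifts of $k$. The components of $\eta$ have the form $\beta^kP(r,k)$, with $\beta\in(\mathbb C\setminus\{0\})^N$ and $P$ a polynomial. Each component is a finite linear combination of shifts of $\eta$, so it satisfies the assumed bound with another constant. Fix a nonzero component and write $|\beta_i|=2^{\theta_i}$ with $\theta_i\in\mathbb R$.

For rational $r$ that is not a root of any $s_i$, put $k_i(r):=\lfloor-\log_2|s_i(r)|\rfloor$. For fixed $k'$, the values of all $a_i$ at $(r,k(r)+k')$ are bounded independently of $r$. Hence

$$
|P(r,k(r)+k')|\le c_{k'}\prod_i|s_i(r)|^{\theta_i}. \tag{10}
$$

Interpolating over a finite grid of points $k'$ shows that each coefficient $q(r)$ of $P(r,\cdot)$ satisfies

$$
|q(r)|\le c''\,(1+\|k(r)\|)^{\deg P}\prod_i|s_i(r)|^{\theta_i}.
$$

The quantity $\|k(r)\|$ grows only logarithmically near the roots and at infinity. A nonzero coefficient $q$ therefore has order at least $\theta_i$ at each of the two roots of $s_i$, and degree at most $2\sum_i\theta_i$.

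The $2N$ roots are distinct, and the sum of the orders cannot exceed the degree. So equality holds throughout. It follows that $\theta\in\mathbb Z_+^N$ and

$$
P(r,k)=R(k)\prod_i s_i(r)^{\theta_i}
$$

for some polynomial $R$.

By (10), $R(k(r)+k')$ is bounded for each $k'$. Let $r\to2i$ along a sequence on which $k_l(r)$ is constant for all $l\neq i$. Since $k_i(r)\to\infty$ and $k'$ is arbitrary, $R$ does not depend on $k_i$. Thus $R$ is constant, and the component is a multiple of $\chi^k\prod_i a_i^{\theta_i}$ with $|\chi_i|=1$. Letting $k_1=\dots=k_N\to\infty$ gives $\sum_i\theta_i\le\kappa$. Conjugate components have the same $\theta$, so summing the components proves (a).

(b) By (a), $\eta=\alpha+\sum_i\alpha_i a_i$. By (R1),

$$
(\alpha+\alpha_i a_i)^2\le(1+a_i)^2.
$$

For fixed $k$ with $k_i\ge3$, the values of $a_i$ are dense in an interval containing $[-2,\infty)$. Letting $a_i\to-1$ gives $\alpha_i(k)=\alpha(k)$. By (R2), this holds for all $k$.

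(c) By (a), $\eta$ is quadratic in $a_1,\dots,a_N$. Let $\alpha$ be its constant coefficient. By (R1), the polynomial obtained by setting all variables except $a_i$ to zero lies between $0$ and $(1+a_i)^2$. When $k_i\ge3$, it thus vanishes to second order at $-1$ and equals $\alpha(1+a_i)^2$. Using (R2), we obtain

$$
\eta=\alpha\Phi+\sum_{i<l}\alpha_{il}\,a_ia_l.
$$

If $\alpha\equiv0$, then (R1) gives $\alpha_{il}a_ia_l\ge0$. Since $s_is_l$ takes both signs, all $\alpha_{il}$ vanish, contrary to $\eta\neq0$.

Hence some $\chi^k$ occurs in $\alpha$. Taking components of $\eta$, we see that the complexification of $\mathcal L$ contains

$$
\chi^k,\qquad \chi^k2^{k_i}s_i(r),\qquad \chi^k4^{k_i}s_i(r)^2\qquad(i=1,\dots,N).
$$

These functions lie in distinct joint eigenspaces. Their translates in $r$ span spaces of dimensions $1$, $3$ and $5$, respectively. Therefore $\dim\mathcal L\ge1+3N+5N$. $\square$

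We can now state the obstruction.

**Theorem 2.1** *Let $N\ge2$, let $D$ be a closed convex set, and let $(\phi_x)_{x\in X}$ be a semialgebraic family of affine functions that are nonnegative on $D$ and have bounded coefficients. Suppose that for every rescaling sequence $(\varphi_\nu)$ there are $v_\nu\in D$ and $\mu_\nu>0$ such that*

$$
\mu_\nu\,\phi_{\varphi_\nu(r,k)}(v_\nu)\to\Phi(r,k)\qquad\forall(r,k)\in G. \tag{11}
$$

*Then $D$ is not $8N$-representable.*

**Proof.** Suppose otherwise. Take the spaces $\mathcal H_b$ from Lemma 2.1, and then the rescaling sequence and the spaces $\mathcal L_b$ from Lemma 2.2. Since the coefficients of $\phi_x$ are bounded, we may move each $v_\nu$ slightly into $\operatorname{ri}D$ without affecting (11).

Apply (5) to $v_\nu$, multiply by $\mu_\nu$ and compose with $\varphi_\nu$. All summands are nonnegative, so by (11) they are bounded at each point of $G$. A diagonal subsequence gives

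$$
\Phi=\sum_{l=1}^m\eta_l^2+\sum_{b=1}^M\zeta_b,\qquad \eta_l\in\mathcal L_0,\quad 0\le\zeta_b\in\mathcal L_b.
$$

As $\dim\mathcal L_b\le8N$ for $b\ge1$, Lemma 2.3 (c) gives $\zeta_b=0$. By Lemma 2.3 (b), $\Phi=\alpha(k)(1+\sum_i a_i)^2$ for a trigonometric polynomial $\alpha$. Replacing all $a_i$ by zero, as (R1) permits, yields $\alpha=1$. Comparison with (7) now gives $\sum_{i<l}a_ia_l=0$. This is false at $r=0$, where all $a_i$ are positive. $\square$

**Corollary 2.1** *The cone of symmetric $3\times3$ matrix polynomials $V(r)$ of degree at most four that are copositive for every $r\in\mathbb R$ is not $16$-representable.*

**Proof.** Take $N=2$, $X=(0,1)^3$ and $\phi_{(r,z)}(V):=(1,z)V(r)(1,z)^T$. Given a rescaling sequence, let $V_\nu(r)$ be the matrix of the form

$$
x_0^2+\sum_{i=1}^2(2b_ix_0x_i+b_i^2x_i^2),\qquad b_i:=\frac1{\varepsilon_i^\nu}\,s_i\Big(\frac{r-\lambda}{\delta_\nu}\Big).
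$$

It is copositive because at most one $b_i$ is negative. With $\mu_\nu=1$, the left side of (11) equals $\Phi(r,k)$ for all large $\nu$. $\square$

## 3 Applications to the $\ell_{1/2}$ Penalty Function

Section 3.1 treats two cases in which (1) has a second-order cone counterpart. Section 3.2 shows that adding one nonconvex constraint to convex ones can destroy it.

### 3.1 Smallest Penalty Parameters with Conic Formulas

We use the following theorem of Santana and Dey [11]: the convex hull of the solutions of one quadratic equation in a polytope is second-order cone representable.

**Theorem 3.1** *Assume one of the following conditions:*

(a) *$\nabla^2g_i(\bar x)\succeq0$ for all $i\in I(\bar x)$ and $\nabla^2h_j(\bar x)=0$ for all $j\in J$.*

(b) *The matrices $H_\rho$, $\rho\in\mathrm{KKT}_0(\bar x)$, are all multiples of one matrix. This holds, for example, if at most one constraint is nonlinear.*

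*Then the epigraph of $\sigma_W$ is second-order cone representable. Consequently $\mathrm{SPP}(f,S^{1/2},\bar x)$, whenever finite, is the value of a second-order cone program depending affinely on $\nabla f(\bar x)$.*

**Proof.** (a) By (2) and linear programming duality, $w\in W$ if and only if $w\in L_C(\bar x)$ and some $z\in\mathbb R^n$ satisfies

$$
\sum_{i\in I(\bar x)}\max\big\{\langle\nabla g_i(\bar x),z\rangle+\tfrac12\langle w,\nabla^2g_i(\bar x)w\rangle,\,0\big\}+\sum_{j\in J}|\langle\nabla h_j(\bar x),z\rangle|\le1.
$$

With one extra variable for each summand, this becomes a system of convex quadratic inequalities. Now apply Lemma 2.1 (a).

(b) There are a quadratic form $Q$ and numbers $\tau_-\le0\le\tau_+$ such that $W=\{w\in L_C(\bar x)\mid\tau_\pm Q(w)\le1\}$. Put

$$
Z:=\{(w,e,u)\in[-1,1]^{n+2}\mid w\in L_C(\bar x),\ e\ge0,\ \tau_\pm u\le e,\ Q(w)=eu\}.
$$

For $(w,e,u)\in Z$, either $e>0$ and $w/e\in W$, or $e=0$ and $\mathbb R_+w\subset W$. Conversely, if $w\in W$, a small positive multiple of $(w,1,Q(w))$ lies in $Z$. Thus $\sigma_W(v)\le\tau$ if and only if $\tau e-\langle v,w\rangle\ge0$ on $\operatorname{con}Z$. The result follows from [11] and Lemma 2.1 (a). $\square$

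### 3.2 Smallest Penalty Parameters without Conic Formulas

Fix $N\ge2$. Let $w\in\mathbb R^{8N+2}$ consist of two scalars $e,r$ and $N$ blocks

$$
y^i=(y_0^i,y_1^i,y_2^i),\qquad u^i=(u_0^i,\dots,u_4^i)\qquad(i=1,\dots,N).
$$

Let $\mathcal Q$ consist of the quadratic forms $e^2$ and $r^2$, together with the following eight forms for each block $(y,u)$:

$$
\begin{aligned}
&e^2+y_0^2-ey_0,\\
&e^2+y_0^2+u_0^2-eu_0,\\
&e^2+y_{j-1}^2+y_j^2-(-1)^j(ey_j-ry_{j-1}) &&(j=1,2),\\
&e^2+u_{j-1}^2+u_j^2-(-1)^j(eu_j-ru_{j-1}) &&(j=1,\dots,4).
\end{aligned} \tag{12}
$$

For each $Q\in\mathcal Q$, the form $Q+r^2$ is at least half the sum of the squares of the variables occurring in it. In particular, it is convex. With one more variable $t$, consider the constraints

$$
Q(w)+r^2-t\le0\quad\forall Q\in\mathcal Q,\qquad\qquad t-r^2\le0. \tag{13}
$$

These are $n=8N+3$ inequalities in $n$ variables, and only the last one is nonconvex.

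**Theorem 3.2** *Let $N\ge2$ and $n=8N+3$. Let $C$ be given by (13) and let $\bar x=0$.*

(a) *$C=\{0\}$, the g-GCQ holds at $\bar x$, and $\mathrm{SPP}(f,S^{1/2},\bar x)$ is finite for every twice continuously differentiable $f$.*

(b) *$\widehat\partial S^{1/2}(\bar x)$ is not $(n-3)$-representable. In particular, it has no representation by semidefinite, second-order, exponential and power cones.*

**Proof.** (a) Put $\psi:=\max_{Q\in\mathcal Q}Q$. Since $r^2\le\psi$, we have $Q+r^2\le2\psi$ for all $Q\in\mathcal Q$. Thus the square of each coordinate of $w$ is at most $4\psi(w)$.

Adding the last constraint in (13) to any other one gives $S(w,t)\ge\psi(w)$, and equality holds for $t=r^2+\psi(w)$. Moreover, $S(w,t)\ge|t|-O(\|w\|^2)$. Hence $C=\{0\}$ and

$$
dS^{1/2}(0)(w,t)=\begin{cases}\sqrt{\psi(w)}&\text{if }t=0,\\ +\infty&\text{otherwise.}\end{cases}
$$

The kernel of this subderivative and the tangent cone to $C$ are both $\{0\}$. Their polar cones therefore agree, which is the g-GCQ. Finiteness of the parameter follows from [9, Theorem 2.2].

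(b) We have $W=W_0\times\{0\}$, where $W_0:=\{w\mid\psi(w)\le1\}$ is compact. We verify the hypotheses of Theorem 2.1 for $D=W^\circ$.

On $W_0$ we have $e\le1$. Let $F:=\{w\in W_0\mid e=1\}$. By (12), $F$ is described by $e=1$, $|r|\le1$ and, in each block,

$$
y_0\ge y_0^2,\qquad u_0\ge y_0^2+u_0^2,\qquad (-1)^j(\xi_j-r\xi_{j-1})\ge\xi_{j-1}^2+\xi_j^2\quad(\xi\in\{y,u\},\ j\ge1). \tag{14}
$$

*Step 1: points of $F$.* For $r\in[-1,1]$ and $z\in(0,\bar z)^N$, define $w(r,z)$ by $e=1$ and

$$
\begin{aligned}
y_0^i&=z_i, & y_j^i&=ry_{j-1}^i+3(-1)^jz_i^2,\\
u_0^i&=z_i^2+2z_i^4,\qquad & u_j^i&=ru_{j-1}^i+3(-1)^jz_i^4.
\end{aligned}
$$

Uniformly in $r$,

$$
y_j^i=r^jz_i+O(z_i^2),\qquad u_j^i=r^jz_i^2+O(z_i^4). \tag{15}
$$

For $\xi=y^i$, the left side of the last inequality in (14) is $3z_i^2$, and the right side is at most $2z_i^2+O(z_i^3)$. For $\xi=u^i$, the corresponding quantities are $3z_i^4$ and $2z_i^4+O(z_i^6)$. The first two inequalities also hold for small $z_i$. Fix $\bar z>0$ so small that $w(r,z)\in F$ for all these $r$ and $z$.

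*Step 2: valid inequalities on $F$.* For a polynomial $\pi(r)=\sum_{j=0}^m\pi_jr^j$, write

$$
\langle\pi,\xi\rangle:=\sum_{j=0}^m\pi_j\xi_j,\qquad \pi^{[j]}(r):=\sum_{l=j}^m\pi_lr^{l-j}.
$$

Summation by parts gives

$$
\langle\pi,\xi\rangle-\pi(r)\xi_0=\sum_{j=1}^m\pi^{[j]}(r)\,(\xi_j-r\xi_{j-1}), \tag{16}
$$

and Taylor's formula gives

$$
\pi^{[j]}(r)=\frac1{(j-1)!}\int_0^1(1-\tau)^{j-1}\pi^{(j)}(\tau r)\,d\tau.
$$

For $\pi(r)=(r-1)^m$ with $m\in\{2,4\}$, it follows that $(-1)^j\pi^{[j]}>0$ on $[-1,1]$ for $1\le j\le m$. By continuity, there is an interval $U=(1-\delta_0,1)\subset(0,1)$ such that the same holds for every monic $\pi$ of degree two or four with all its roots in $U$.

Let $\pi$ be a monic quadratic with both roots in $U$. Then (14) and (16) yield, in each block,

$$
\langle\pi,y\rangle\ge\pi(r)y_0,\qquad \langle\pi^2,u\rangle\ge\pi(r)^2u_0\ge\pi(r)^2y_0^2\qquad\text{on }F. \tag{17}
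$$

*Step 3: rescaling.* Put $X:=U\times(0,\bar z)^N$ and

$$
\phi_x(v):=1-\langle v,(w(x),0)\rangle\qquad(x\in X).
$$

This semialgebraic family has bounded coefficients and is nonnegative on $W^\circ$.

Let a rescaling sequence be given. Writing $\delta=\delta_\nu$ and $\varepsilon=\varepsilon^\nu$, define

$$
q_i(r):=\delta^2s_i\Big(\frac{r-\lambda}{\delta}\Big),\qquad \kappa_i:=\frac1{\delta^2\varepsilon_i},
$$

and the affine function

$$
\ell_\nu(w):=1+\sum_{i=1}^N\big(2\kappa_i\langle q_i,y^i\rangle+\kappa_i^2\langle q_i^2,u^i\rangle\big).
$$

For large $\nu$, the roots of all the monic quadratics $q_i$ lie in $U$. By (17), for $w\in F$,

$$
\ell_\nu(w)\ge1+\sum_{i=1}^N(2b_i+b_i^2),\qquad b_i:=\kappa_iq_i(r)y_0^i.
$$

Since $y_0^i\ge0$ and the $q_i$ are negative on disjoint intervals, at most one $b_i$ is negative. Thus $\ell_\nu\ge0$ on $F$.

By compactness of $W_0$, there is $M_\nu>0$ such that

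$$
\ell_\nu(w)+\frac1\nu+M_\nu(1-e)>0\qquad\forall w\in W_0.
$$

As $0\in W_0$, this affine function equals $\mu_\nu(1-\langle v_\nu,(w,0)\rangle)$ for some $\mu_\nu>0$ and $v_\nu\in W^\circ$.

Finally, fix $(r,k)\in G$ and evaluate at the point $w(\varphi_\nu(r,k))$, where $e=1$. The coefficients of $q_i$ are bounded and $\varepsilon_i\le\delta^3$, so (15) gives

$$
\kappa_i\langle q_i,y^i\rangle=a_i+O(\varepsilon_i/\delta^2)\to a_i,\qquad
\kappa_i^2\langle q_i^2,u^i\rangle=a_i^2+O(\varepsilon_i^2/\delta^4)\to a_i^2.
$$

This proves (11). By Theorem 2.1, $W^\circ$ is not $8N$-representable, and $8N=n-3$. $\square$

Since $N$ is arbitrary, no finite list of cones definable in an o-minimal structure can be added to semidefinite programming so as to give formulas for all the problems (13). The theorem also has a consequence for convex hulls.

**Corollary 3.1** *For every $d$ there is a compact set, defined by convex quadratic inequalities and the single inequality $t\le r^2$, whose convex hull is not $d$-representable.*

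**Proof.** Take $N\ge2$ with $8N\ge d$. The set

$$
\{(w,t)\mid Q(w)+r^2-t\le1\ \ \forall Q\in\mathcal Q,\ \ t\le r^2\}
$$

is compact and projects onto $W_0$. If its convex hull were $d$-representable, so would be $\operatorname{con}W_0$. By Lemma 2.1 (a), so would be $W^\circ=W_0^\circ\times\mathbb R$, contrary to Theorem 3.2. $\square$

**Remark 3.1** One nonconvex quadratic constraint can be convexified by second-order cones over a polytope [11] and, under suitable conditions, over one second-order cone [4]. Corollary 3.1 shows that these results do not extend to arbitrary finite systems of convex quadratic inequalities, even with semidefinite cones.

**Remark 3.2** For fixed $r$, the inequalities defining $W_0$ are convex. Hence the parameter in Theorem 3.2 is the maximum, over the single scalar $r\in[-1,1]$, of the value of a convex quadratically constrained program. The theorem shows that this one scalar maximization cannot be absorbed into a conic program of the stated kind.

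## 4 Conclusions

We examined how far the linear programming formula of Meng and Yang for the smallest penalty parameter extends from $p=1$ to $p=\frac12$. It extends to a second-order cone formula for convex constraints and for one nonlinear constraint. Once a single constraint $t\le r^2$ is added to convex quadratic constraints, a formula over semidefinite and definable cones may need a non-semidefinite cone of dimension at least $n-2$, even under the g-GCQ. This occurs for every $n=8N+3\ge19$, whereas the general gauge formula (3) uses one cone of dimension $n+1$. We have not determined the least number of nonlinear constraints for which semidefinite formulas can fail. By Theorems 3.1 and 3.2, it lies between $2$ and $19$.
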